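# Asymptotically sharp bounds on the imbalance of pivots in manufacturing network flows

Claude

*Autonomous unpublished manuscript*

**Abstract** Venkateshan, Mathur and Ballou (J. Comb. Optim. 15:315–341, 2008) proposed a network-simplex-based method for networks in which $J$ assemblers combine $P$ components in a fixed proportion. Their pivots change the output of each assembler by $0$ or $\pm\delta$. This paper determines how far a true simplex pivot can depart from that form. Let $\kappa(J,P)$ be the largest possible ratio between two nonzero changes of output in one pivot. It is first shown, by a construction from finite planes, that
$$c_P\,(P-1-\ln P)^{J/2}\le\kappa(J,P)\le (P+1)^{J/2}$$
with $c_P>0$ whenever $P-1$ is a prime power. It is then shown that $\kappa(J,P)=((1+o(1))\,\gamma(J/P)\,P)^{J/2}$ when $J$ and $P$ both tend to infinity, at any relative rate, where $\gamma$ is an explicit function. The lower bounds hold for instances whose feasible region is a single edge, so no pivot rule avoids them.

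**Keywords** Network flows · Manufacturing networks · Network-simplex method · Circuit imbalance

## 1 Introduction

The network-simplex method owes much of its efficiency to the form of its pivots. A pivot sends the same amount of flow along every arc of a cycle. The ratio test is therefore a comparison of residual capacities, and integer flows remain integer.

Fang and Qi (2003) extended network flows to manufacturing operations. Venkateshan et al. (2008) studied the case in which suppliers ship $P$ components to $J$ assemblers, who serve customers with a single end-product. They pivot along *complex cycles*, which carry $\delta$ units on end-product arcs and the matching amounts on component arcs. In particular, all assemblers whose output changes have the same absolute change.

Such pivots do not suffice in general, and Sect. 5 gives an instance with five assemblers that they cannot solve. This raises the question of how much more general a correct pivot has to be. We measure this by $\kappa(J,P)$, the largest ratio between two nonzero changes of output along an edge of the feasible polytope. It is a version, restricted to the outputs, of the circuit imbalance that governs proximity and iteration bounds in linear programming (Ekbatani et al. 2021).

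That the ratio is unbounded is to be expected. Lin et al. (2020) showed that three or more transportation problems with a common marginal need not give a totally unimodular matrix. De Loera and Onn (2006) proved the universality of three-way transportation polytopes, and Borgwardt et al. (2025) found exponential imbalance in several simple $0/1$ systems. These results do not give the rate of growth.

The closest quantitative work is of two kinds. Alon and Vũ (1997), extending Håstad (1994), constructed dense $0/1$ matrices of order $n$ whose inverses have entries of size $n^{n/2}2^{-O(n)}$. For large $P$, such matrices of order about $P$ can be placed in series to obtain a ratio $(aP)^{J/2}$. The determinant bound for dense $0/1$ matrices limits this approach to $a\le 1/4+o(1)$, which is short of the truth by a factor of about $2^J$ when $J\gg P$. For sparse $0/1$ matrices, disjoint copies of a projective plane give nearly maximal *determinants* (Bruhn and Rautenbach 2018; Scheinerman 2019). A large determinant does not imply a large ratio, however. Incidence matrices of graphs can have exponential determinants, and their imbalance is at most 2 (Ekbatani et al. 2021).

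Our main contribution is to convert determinants into ratios with almost no increase in the number of components. The main results are the following:

1. For all $J\ge2$ and $P\ge1$ we have $\kappa(J,P)\le(P+1)^{J/2}$. If $P-1$ is a prime power, then $\kappa(J,P)\ge c_P(P-1)^{(1-1/P)J/2}$ with $c_P>0$. For these $P$, the base of the exponential is thus $\sqrt P+O(\ln P/\sqrt P)$.
2. As $\min(J,P)\to\infty$, we have $\kappa(J,P)^{2/J}\sim\gamma(J/P)\,P$, with $\gamma$ defined in (2). Here $\gamma(\lambda)=\lambda/4$ for $\lambda\le1$, $\gamma(t)=t(t+1)^{-1-1/t}$ for positive integers $t$, and $\gamma(\lambda)\to1$ as $\lambda\to\infty$.

The range $P\ge J$ corresponds to unrestricted $0/1$ matrices, where the constant $1/4$ already appears in the work of Håstad and of Alon and Vũ for dimensions tied to powers of two. Our interest is mainly in $P<J$. As a by-product, the largest circuit imbalance of a $0/1$ matrix with $n$ columns and at most $k$ ones per column lies between $c_k(k-3)^{n/2}$ and $k^{n/2}$ when $k-3$ is a prime power.

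Section 2 states the model. Section 3 describes pivots in terms of partitions and derives the upper bounds. Section 4 constructs the extremal networks, and Sect. 5 gives examples with two components. A lemma on nearly orthogonal arrays is proved in the Appendix.

## 2 Model

We use the following notation.

- $[n]=\{1,\dots,n\}$
- $i,j,k$ = indices of customers, assemblers and suppliers, with $j\in[J]$
- $d_i$ = demand of customer $i$
- $R(k)\in[P]$ = component provided by supplier $k$
- $a_p>0$ = amount of component $p$ in one unit of end-product
- $x_j$ = output of assembler $j$, and $v_k$ = total shipment of supplier $k$
- $y_{kj},z_{ji}$ = shipments from supplier to assembler and from assembler to customer

Problem [MCNF] of Venkateshan et al. (2008) is to minimize a linear shipping cost subject to
$$
\sum_j y_{kj}=v_k,\qquad \sum_{k:R(k)=p}y_{kj}=a_px_j,\qquad \sum_i z_{ji}=x_j,\qquad \sum_j z_{ji}=d_i, \tag{1}
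$$
with a non-negative lower bound and an optional upper bound on each variable. The feasible region is a polytope. Rescaling the component flows does not affect $x$, so we take $a_p=1$ throughout.

**Definition** The *ratio* of a nonzero vector $w$ is $\max_j|w_j|\,/\min_{j:w_j\ne0}|w_j|$. For $J\ge2$, $\kappa(J,P)$ is the largest ratio of a nonzero change of $x$ along an edge of the feasible polytope, over all instances with $J$ assemblers and $P$ components. The numbers of suppliers and customers are unrestricted.

Let $h$ be the convex function on $[0,\infty)$ that equals $(t+1)\ln(t+1)$ at each integer $t$ and is linear between consecutive integers. Put
$$
\gamma(\lambda)=\lambda e^{-h(\lambda)/\lambda},\qquad 
\Psi(n,m)=n\ln\bigl(m\,\gamma(n/m)\bigr)=n\ln n-m\,h(n/m). \tag{2}
$$
The function $\gamma$ is continuous and positive, equals $\lambda/4$ for $\lambda\le1$, and tends to 1 at infinity. Hence $\ln\gamma$ is uniformly continuous as a function of $\ln\lambda$, and $m\gamma(n/m)=\Theta(\min(n,m))$. It follows that
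$$
\Psi(n',m')=\Psi(n,m)+o(n)\quad\text{if }\min(n,m)\to\infty,\ \ n'=n+O(n^{4/5}),\ \ m'/m\to1. \tag{3}
$$

## 3 Graph-theoretic properties of pivots of [MCNF]

We first show that a pivot is governed by $P+1$ partitions of a set of assemblers.

**Lemma 1** *Let $w\neq0$ be the change of $x$ along an edge. There are a set $E\subseteq[J]$ and $P+1$ partitions of $E$ such that $w$ vanishes outside $E$ and spans the space of vectors in $\mathbb R^E$ that sum to zero on every class of every partition.*

*Proof* Call a variable free if it is strictly between its bounds at the midpoint of the edge. The direction of the edge spans the solutions of the homogeneous form of (1) that are supported on free variables. Let $E=\{j:x_j\text{ is free}\}$.

Let $G_0$ be the graph on the assemblers and customers formed by the free arcs $z_{ji}$. For $p\in[P]$, let $G_p$ be the graph on the assemblers, the suppliers of $p$ and a root, formed by the free arcs $y_{kj}$ and $v_k$. Here $v_k$ joins the root to supplier $k$.

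A vector $u\in\mathbb R^E$ extends to a homogeneous solution exactly when $G_0$ carries a flow with net outflow $u_j$ at each assembler, each $G_p$ carries a flow with net inflow $u_j$ at each assembler, and all other nodes are balanced. The roots may be included in the last condition because $G_0$ forces $\sum_j u_j=0$. These flows are unrestricted in sign, so they exist exactly when $u$ sums to zero on each connected component of each graph. The components define the partitions. ∎

**Definition** A $0/1$ matrix is *$m$-layered* if its rows can be divided into $m$ possibly empty layers so that rows in the same layer have disjoint supports. Let $\rho(n,m)$ be the largest ratio of a nonzero vector that spans the kernel of an $m$-layered matrix with at most $n$ columns.

**Lemma 2** *We have $\kappa(J,P)\ge\rho(J-1,P+1)$. More precisely, there is an instance with integer data and $0/1$ costs whose feasible region is a single edge, of ratio $W\ge\rho(J-1,P+1)$. One end of the edge is integral. The other is the unique optimum, and there some assembler has output $1/W$.*

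*Proof* Take an extremal matrix with $n\le J-1$ columns. Extend its kernel vector to $w\in\mathbb R^{n+1}$ with sum zero, and let $W$ be the ratio of $w$. Scale $w$ so that a nonzero entry of least absolute value is $w_a=1$.

Number the layers $0,\dots,P$. Each layer gives a partition of $[n+1]$ into the supports of its rows and one remaining class. The vectors that sum to zero on all classes are exactly the multiples of $w$.

Put $x^0_a=0$ and $x^0_j=1$ for the other $j\in[n+1]$. For each class $C$ of partition $p\geq 1$, create a supplier of component $p$ with total shipment fixed at $\sum_{j\in C}x^0_j$. For $p=0$, create a customer with this demand instead. Give upper bound zero to the arcs that join this supplier or customer to assemblers outside $C$. Require $0\le x_j\le2$ for $j\le n+1$, and $x_j=0$ for any further assemblers.

All flows are now determined by $x$, and the feasible outputs are $x^0+tw$ with $0\le t\le1/W$. Charge 1 on every customer arc that does not leave assembler $a$, and 0 elsewhere. The cost is a constant minus $x_a=t$. ∎

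For the upper bound we borrow the language of factorial experiments. A *design* $F$ on a finite set $\Omega$ is a list of *factors* $f_p:\Omega\to\mathbb Z_{s_p}$, where $s_p\ge1$ is the number of *levels* of $f_p$. We associate with it two matrices whose columns are indexed by $\Omega$. Each has an all-ones row and one row for every pair $(p,c)$ with $1\le c<s_p$:

- in $M(F)$, this row is the indicator of $\{f_p=c\}$;
- in $X(F)$, it is $\exp(2\pi\mathrm i\,cf_p/s_p)$.

The *defect* of $F$ is $\operatorname{def}(F)=-\ln\det(XX^*/|\Omega|)$. It lies in $[0,\infty]$ by Hadamard's inequality. The design is *saturated* if its matrices are square, say of order $n$. In that case
$$
(\det M(F))^2=n^n\,e^{-\operatorname{def}(F)}\prod_p s_p^{-s_p}. \tag{4}
$$
To see this, consider a factor with $s$ levels. The all-ones row and its $s-1$ indicator rows are unimodularly equivalent to all $s$ of its indicator rows. The Fourier matrix, whose determinant has squared modulus $s^s$, maps these to the corresponding rows of $X$, including the all-ones row. Doing this for each factor gives (4). This is the calculation behind the D-optimality of orthogonal arrays (Cheng 1980).

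**Theorem 1** *For $J\ge2$ and $P\ge1$, we have $\kappa(J,P)^2\le(P+1)^{J-1}$ and*
$$
2\ln\kappa(J,P)\le h(J-2)-(P+1)\,h\!\left(\frac{J-2}{P+1}\right). \tag{5}
$$

*Proof* Take $w$ and $E$ as in Lemma 1, and put $n=|E|\ge2$ and $m=P+1$. The class indicators span a space of dimension $n-1$. If the rows of an integer matrix form a basis of this space, then $w$ is proportional to its vector of signed maximal minors. The ratio of $w$ is therefore at most the largest absolute value of such a minor.

A basis of class indicators has at most $m$ ones in each column, so Hadamard's inequality gives the first bound.

Alternatively, choose a basis consisting of the all-ones row and $t_p$ classes of partition $p$, where $\sum_p t_p=n-2$. Each maximal square submatrix is then $M(F)$ for a saturated design with $s_p=t_p+1$. By (4) and convexity, the logarithm of its squared determinant is at most
$$h(n-2)-\sum_p h(t_p)\le h(n-2)-m\,h\bigl((n-2)/m\bigr).$$
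Convexity also shows that $h(t)-m\,h(t/m)$ is non-decreasing in $t$, so $n$ may be replaced by $J$. ∎

## 4 Construction of extremal networks

By Lemma 2, it is enough to construct layered matrices. We do so in three steps.

- Step 1. Find a layered matrix that has a kernel of small dimension, a large maximal minor, and maximal minors with greatest common divisor 1.
- Step 2. Add a few equations with small integer coefficients that cut the kernel down to a line whose ratio is at least that minor.
- Step 3. Express these equations by $0/1$ rows, using few new layers.

Steps 2 and 3 are common to both of our constructions, so we treat them first.

### 4.1 Steps 2 and 3: from a minor to a ratio

In this subsection, $A$ is an $m$-layered $(n-r)\times n$ matrix with $1\le r<n$. Its maximal minors have greatest common divisor 1, and $\Delta$ is the largest of their absolute values.

**Lemma 3** *There are $r+1$ homogeneous linear equations in $x\in\mathbb R^n$ and two further unknowns $\alpha,\beta$, with integer coefficients of absolute value at most $m+4$, that together with $Ax=0$ have a one-dimensional solution space. This space contains a solution with $\alpha=1$ and $\beta\ge\Delta$.*

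*Proof* Since its maximal minors are coprime, $A$ consists of the first $n-r$ rows of a unimodular matrix. Let $B$ be the transpose of the last $r$ columns of the inverse of that matrix. Then $B$ maps $\mathbb Z^n$ onto $\mathbb Z^r$, its real kernel is the row space of $A$, and its rows form a basis of $\ker A$. By Jacobi's identity for the minors of an inverse, $B$ has an $r\times r$ minor equal to $\pm\Delta$.

The symmetric convex body $Z=B[-1,1]^n$ thus has volume at least $2^r\Delta$. Let $\lambda_i$ be the least $\lambda$ for which $\lambda Z$ contains $i$ linearly independent integer vectors. Minkowski's second theorem (Cassels 1959) states that $\lambda_1\cdots\lambda_r\operatorname{vol}Z\le2^r$. Also $\lambda_i\le1$, because $Z$ contains the columns of $B$. Choose linearly independent $b_i\in\lambda_iZ\cap\mathbb Z^r$ and put $N_i=\lceil1/\lambda_i\rceil$. Then
$$N_1\cdots N_r\ge\Delta,\qquad b_i\in2Z,\qquad N_ib_i\in 2Z .$$

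We claim that every $b\in2Z\cap\mathbb Z^r$ equals $Bg$ for an integer vector $g\in[-2,m+2]^n$. Write $b=Bg^0=B\xi$ with $g^0\in\mathbb Z^n$ and $\xi\in[-2,2]^n$. Then $g^0-\xi=A^{\mathsf T}\theta$ for a real vector $\theta$. Take
$$g=g^0-A^{\mathsf T}\lfloor\theta\rfloor=\xi+A^{\mathsf T}(\theta-\lfloor\theta\rfloor).$$
Each column of $A$ has at most $m$ ones, which proves the claim.

Choose such vectors $g_i$ and $g_i'$ for $b_i$ and $N_ib_i$. If $x=B^{\mathsf T}\eta\in\ker A$, then $g_i\cdot x=b_i\cdot\eta$ and $g'_i\cdot x=N_i\,(g_i\cdot x)$. In particular, the numbers $g_i\cdot x$ form a coordinate system on $\ker A$. The equations
$$\alpha=g_1\cdot x,\qquad g_{i+1}\cdot x=g_i'\cdot x\quad(1\le i<r),\qquad \beta=g'_r\cdot x$$
therefore have exactly one solution with $x\in\ker A$ for each $\alpha$, and it has $\beta=N_1\cdots N_r\,\alpha$. ∎

The new equations may be dense. The next lemma shows that one extra layer can nevertheless accommodate all of them.

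**Lemma 4**

*(a) If $m\ge2$, then $\rho(n+C,m+1)\ge\Delta$, where $C$ depends only on $r$ and $m$.*

*(b) We have $\rho(n+C',m+C')\ge\Delta$, where $C'=O(r\log(m+4))$.*

*Proof* In both parts we rewrite the system of Lemma 3 using auxiliary variables, each uniquely determined by earlier ones. The solution space stays one-dimensional, and it still has the coordinates $\alpha$ and $\beta$.

(a) Group the variables $x_j$ according to their vector of coefficients in the $r+1$ equations. There are at most $(2m+9)^{r+1}$ groups. For each group $G$, add a variable $\sigma_G$ and the row $\sigma_G+\sum_{j\in G}x_j=0$. These rows are disjoint, and we put them in a new layer, numbered 0. The $r+1$ equations can now be written in the variables $\sigma_G,\alpha,\beta$ alone.

For each such variable $u$, grow a binary tree with root $u$. Every other node is a new variable, and every edge is a row "parent + child = 0". Let both subtrees of the root be complete, one with its leaves at depth $D$ and the other at depth $D+1$. Color the edges properly with $0,1,2$, avoiding color 0 at the root. Put the rows of color 0 in layer 0. The rows of colors 1 and 2 involve no $x_j$, so they can join two of the old layers.

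A node at depth $d$ has value $(-1)^du$. Of two sibling leaves, at least one occurs in no row of layer 0. So for a suitable $D=D(r,m)$, there are at least $(r+1)(m+4)$ copies of each of $u$ and $-u$ that are unused in layer 0. Write each of the $r+1$ equations as a sum of such copies equal to zero, using no copy twice. These rows also fit in layer 0.

(b) Let an *operation* introduce a variable equal to minus the sum of a set of existing variables. It needs one column and one $0/1$ row, which we place in a layer of its own. Copying, doubling, adding and subtracting each take $O(1)$ operations.

For each equation, split the coefficients by sign and by binary digit. Horner's rule then evaluates its linear form in $O(\log(m+4))$ operations. One more row, in its own layer, sets the result to zero. ∎

### 4.2 Step 1 for a fixed number of components

**Theorem 2** *If $P-1$ is a prime power, there is $c_P>0$ such that, for all $J\ge2$,*
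$$\kappa(J,P)\ \ge\ \rho(J-1,P+1)\ \ge\ c_P\,(P-1)^{(1-1/P)J/2}\ \ge\ c_P\,(P-1-\ln P)^{J/2}.$$

*Proof* Let $q=P-1$, $V=\mathbb F_q^2\setminus\{0\}$ and $r=|V|=q^2-1$. The set $V$ splits into $q+1$ *directions*, each consisting of $q-1$ proportional vectors. Define a $V\times V$ matrix $H$ by $H_{uv}=1$ if $u_1v_2-u_2v_1=1$, and $H_{uv}=0$ otherwise. This is the classical incidence matrix of the affine plane with the origin and the lines through it removed.

Each row has $q$ ones. Two distinct rows share no column if their indices have the same direction, and exactly one column otherwise. Thus $HH^{\mathsf T}$ has the following eigenvalues:

- $q^2$, on the constant vector;
- $1$, on the $q$-dimensional space of vectors that are constant on directions and sum to zero;
- $q$, on the remaining $(q+1)(q-2)$ dimensions.

It follows that $|\det H|=q^{q(q-1)/2}$.

For $T\geq1$, let $A$ be the $Tr\times(T+1)r$ matrix of the system
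$$
x_{t+1,u}+\sum_{v\in V}H_{uv}\,x_{t,v}=0\qquad(0\le t<T,\ u\in V). \tag{6}
$$
Assign row $(t,u)$ to a layer according to the direction of $u$. The variable $x_{t,v}$ can occur only in row $(t-1,v)$ and in the rows $(t,u)$ with $u_1v_2-u_2v_1=1$. These vectors $u$ have distinct directions, none of which is the direction of $v$. Hence $A$ is $(q+1)$-layered, that is, $P$-layered.

Deleting the columns with $t=0$ leaves a minor $\pm1$, so the maximal minors are coprime. Deleting those with $t=T$ leaves a minor $\pm(\det H)^T$. Lemma 4(a) gives
$$\rho\bigl((T+1)r+C,\ P+1\bigr)\ge q^{Tq(q-1)/2},$$
where $C$ does not depend on $T$.

Take the largest $T$ with $(T+1)r+C\le J-1$. Then $T=J/r-O_P(1)$, and $q(q-1)/r=1-1/P$. Small values of $J$ are absorbed in $c_P$. The last inequality of the theorem follows from $e^{-t}\ge1-t$. ∎

For example, when $P=102$ the base of the exponential in $J$ lies between $9.82$ and $10.15$. Since $\rho$ is non-decreasing in the number of layers, any other $P\ge3$ inherits the bound given by the largest prime power below $P$.

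The same argument applies without layers. The *circuit imbalance* of a matrix is the largest ratio of a nonzero kernel vector of minimal support.

**Corollary 1** *If $k-3$ is a prime power, the largest circuit imbalance of a $0/1$ matrix with at most $n$ columns and at most $k$ ones per column lies between $c_k(k-3)^{n/2}$ and $k^{n/2}$, for some $c_k>0$.*

*Proof* The upper bound follows from Cramer's rule and Hadamard's inequality.

For the lower bound, use in (6) the incidence matrix $H$ of a projective plane of order $q=k-3$. It has order $r=q^2+q+1$, and $HH^{\mathsf T}$ is $q$ times the identity plus the all-ones matrix. Hence $|\det H|\ge q^{r/2}$, and $A$ has at most $k-1$ ones per column. The proof of Lemma 3 uses the layers only to bound the column sums. The construction of Lemma 4(a) adds a single one to each old column, and it creates $O_k(1)$ columns with at most three ones each. Choosing $T=n/r-O_k(1)$ gives the result. ∎

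### 4.3 Step 1 for a growing number of components

When $J$ is comparable to $P$, there is no room for a long system such as (6). We start instead from a design that nearly maximizes (4). The error terms in the next two lemmas depend only on $n$ and $S$.

**Lemma 5** *Fix $S\geq2$. If $s_1,\dots,s_m\in[S]$ and $n=1+\sum_p(s_p-1)$, there is a saturated design with these numbers of levels whose defect is $o(n)$ as $n\to\infty$.*

The proof is in the Appendix. Such a design may have very low rank modulo some primes, which would prevent us from obtaining coprime minors with few extra columns. We remove this obstacle by a small random perturbation. The subspace estimate below adapts one of Odlyzko (1988). Repairing the primes that divide a determinant with further random columns is an idea used by Nguyen and Wood (2022).

**Lemma 6** *Fix $S\geq2$ and let $n$ be large. Let $F$ be a saturated design on $n$ points, with at most $S$ levels per factor and $\det M(F)\ne0$. Then there is a design $F''$ with the same numbers of levels on $n+r$ points, where $1\le r=O(n^{3/4}\log n)$, such that the maximal minors of $M(F'')$ are coprime and one of them has absolute value at least $e^{-o(n)}|\det M(F)|$.*

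*Proof* Put $\varepsilon=n^{-1/4}$ and $k=\lceil n^{3/4}\rceil$. Independently for each factor and each point, with probability $\varepsilon$ replace the value of the factor by a uniformly random level. Let $M'$ be the $0/1$ matrix of the resulting design.

*The determinant.* The columns of $M'$ are independent, so $\mathbb E\det M'=\det\mathbb EM'$ by multilinearity. Row $(p,c)$ of $\mathbb EM'$ is $1-\varepsilon$ times the original row plus a multiple of the all-ones row. Therefore
$$|\mathbb E\det M'|=\mu:=(1-\varepsilon)^{n-1}|\det M(F)|.$$
Since $|\det M'|\le n^{n/2}$ always holds,
$$
\Pr\bigl[\,|\det M'|\ge\mu/2\,\bigr]\ge \tfrac12\mu\, n^{-n/2}\ge2^{-n}n^{-n/2}. \tag{7}
$$

*The rank modulo a prime $\ell$.* A column of $M'$ has the form $e_0+\sum_pg_p$, where $e_0$ is the unit vector of the all-ones row and the $g_p$ are independent. Each $g_p$ is zero or a unit vector belonging to factor $p$, and each possibility has probability at least $\varepsilon/S$.

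Let $U\subseteq\mathbb F_\ell^n$ be a fixed subspace of codimension greater than $k$. Put $U_0=U+\langle e_0\rangle$, and let $U_p$ be spanned by $U_{p-1}$ and the unit vectors of factor $p$. Then $U_p\ne U_{p-1}$ for at least $k/S$ indices $p$.

If the column lies in $U$, then $\sum_{p'\ge p}g_{p'}\in U_{p-1}$ for every $p$. Reveal the $g_p$ in decreasing order of $p$. If $U_p\neq U_{p-1}$, some unit vector $e$ of factor $p$ lies outside $U_{p-1}$, and at least one of the choices $g_p=0$ and $g_p=e$ violates the condition. So the column lies in $U$ with probability at most
$$(1-\varepsilon/S)^{k/S}\le e^{-\varepsilon k/S^2}.$$

Let $\delta_\ell$ be $n$ minus the rank modulo $\ell$. If $\delta_\ell\ge2k$, then at least $k$ of the first $n-k$ columns lie in the span of their predecessors, and each such span has codimension greater than $k$. Hence
$$\Pr[\delta_\ell\ge2k]\le2^ne^{-\varepsilon k^2/S^2}\le 2^ne^{-n^{5/4}/S^2}.$$
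For large $n$, the sum of these probabilities over all primes $\ell\le n^{n/2}$ is smaller than the bound in (7). No larger prime can divide a nonzero $\det M'$. We may thus fix $M'$ with $|\det M'|\ge\mu/2$ and $\delta_\ell<2k$ for every prime $\ell$.

*Extra points.* Since $\ell^{\delta_\ell}$ divides $\det M'$, the total $D=\sum_\ell\delta_\ell$ is at most $n^2$. Add a point at which the factors take independent uniform values.

Suppose $\delta_\ell>0$. The current column space modulo $\ell$ misses a unit vector of some factor, since otherwise it would also contain $e_0$ and be the whole space. Conditioning on the other factors shows that the new column lowers $\delta_\ell$ with probability at least $1/S$. At least $D/(2k)$ primes have $\delta_\ell>0$, so some choice of the new point lowers $D$ by at least $D/(2kS)$.

After $r=\lceil2kS\ln(2n^2)\rceil$ such additions we have $D<1$. The matrix then has full row rank modulo every prime, so its maximal minors are coprime. One of them is $\det M'$, and $\mu/2=e^{-o(n)}|\det M(F)|$. ∎

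**Theorem 3** *As $\min(J,P)\to\infty$,*
$$\kappa(J,P)=\bigl((1+o(1))\,\gamma(J/P)\,P\bigr)^{J/2}.$$
*The same formula holds for $\rho(J-1,P+1)$, so this rate is attained by the single-edge instances of Lemma 2.*

*Proof* By (5) and (3),
$$2\ln\kappa(J,P)\le\Psi(J-2,P+1)+O(\ln J)=\Psi(J,P)+o(J).$$
By Lemma 2, it remains to show that $2\ln\rho(J-1,P+1)\ge\Psi(J,P)-o(J)$.

We first prove that, for each fixed integer $L\geq1$,
$$
2\ln\rho(n,m)\ge\Psi(n,m)-o(n)\qquad\text{uniformly for } n/L\le m\le n. \tag{8}
$$
Put $u=\lceil n^{4/5}\rceil$, $n'=n-u$ and $m'=m-u$. Write $n'-1$ as a sum of $m'$ non-negative integers $t_p$ that differ by at most one, and let $s_p=t_p+1$. For large $n$ we have $s_p\le L+2$, and
$$\sum_p s_p\ln s_p=m'h\bigl((n'-1)/m'\bigr).$$
By Lemma 5, (4) and (3), there is a saturated design $F$ with these numbers of levels and $2\ln|\det M(F)|=\Psi(n,m)+o(n)$. Lemma 6 turns it into an $(m'+1)$-layered matrix to which Lemma 4(b) applies. Together, the two lemmas add $O(n^{3/4}\log^2n)=o(u)$ columns and layers. This proves (8).

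By passing to subsequences, we may assume that $J/P$ is bounded or tends to infinity.

If $J/P$ is bounded, apply (8) with $n=J-1$ and $m=\min(P,n)$. The result follows from (3) and the fact that $\Psi(n,m)=n\ln(n/4)$ for all $m\ge n$.

Suppose that $J/P\to\infty$, and fix $L\ge2$. Split $J-1$ into $\lceil(J-1)/(LP)\rceil$ nearly equal parts $n_i$, so that $n_i\le LP$ and $n_i\sim LP$. By (8), there are $P$-layered matrices with at most $n_i$ columns and one-dimensional kernels, whose ratios $W_i>1$ satisfy
$$2\ln W_i\ge n_i\bigl(\ln(P\gamma(L))-o(1)\bigr).$$
Their direct sum is again $P$-layered. For consecutive blocks, add a row with two ones: one at a kernel coordinate of largest absolute value in block $i$, and one at a nonzero kernel coordinate of least absolute value in block $i+1$. These rows are disjoint, so they form one more layer. The kernel is now one-dimensional, with ratio $\prod_iW_i$. Hence
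$$2\ln\rho(J-1,P+1)\ge(J-1)\bigl(\ln P+\ln\gamma(L)-o(1)\bigr).$$
In this case $\Psi(J,P)=J\ln P+o(J)$. Since $\gamma(L)\to1$ as $L\to\infty$, the proof is complete. ∎

## 5 Example problems

The first example is the familiar fractional vertex of the $2\times2\times2$ axial transportation polytope. There are two components, two suppliers of each component, and two customers. Every demand and every supplier's total shipment is fixed at 1. The five assemblers are labeled
$$000,\quad011,\quad101,\quad110,\quad111.$$
The three digits name the only customer, the only supplier of component 1 and the only supplier of component 2 that the assembler may use. The feasible outputs are
$$x=(1-t,\ t,\ t,\ t,\ 1-2t),\qquad 0\le t\le\tfrac12 .$$
The ratio is 2, and (5) gives $2\ln\kappa(5,2)\le h(3)-3h(1)=\ln4$. Thus $\kappa(5,2)=2$.

Charge 1 on the customer arc of assembler $111$ and nothing elsewhere. The unique optimum is $t=1/2$. The method of Venkateshan et al. (2008) starts from an integral artificial solution. With $a_p=1$, the flow update stated in their Sect. 4.3 changes each flow by $0$ or $\pm\delta$ until a bound is reached, so it preserves integrality and cannot reach this optimum. Cycles with that update therefore do not account for all pivots.

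The second example shows that two components already give exponential growth. Consider
$$x_i+x_{i-1}+x_{i-5}=0\qquad(2\le i\le n),$$
where terms with non-positive indices are omitted. The variable $x_j$ occurs only in rows $j$, $j+1$ and $j+5$, which are distinct modulo 3, so the matrix is 3-layered. Its kernel is spanned by $x_i=(-1)^{i-1}g_i$, where $g_1=\dots=g_5=1$ and $g_i=g_{i-1}+g_{i-5}$. By induction, $g_i\ge\tau^{i-5}$, where $\tau=1.3247\ldots$ is the real root of $\tau^5=\tau^4+1$. Lemma 2 and Theorem 1 give
$$\tau^{J-6}\le\kappa(J,2)\le3^{(J-1)/2}.$$

## 6 Conclusion

We have determined the worst-case imbalance of a pivot in a manufacturing network up to a factor $e^{o(J)}$ when the numbers of assemblers and components both grow. For fixed $P$ with $P-1$ a prime power, we have placed the square of the exponential base between $P-1-\ln P$ and $P+1$. A correct extension of the complex cycle must allow multipliers of these sizes, even when all $a_p$ equal 1. By Lemma 2, the unique optimum of an instance with integer data can contain a positive output as small as their reciprocal.

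These are bounds on the form of pivots and solutions, not on the number of pivots. The exact base for a fixed $P\ge2$ is not determined here. In particular, we do not know whether the term $\ln P$ in Theorem 2 is necessary. Corollary 1 shows that it disappears when the layers are replaced by a bound on the number of ones per column.

## Appendix Nearly orthogonal designs

We prove Lemma 5. The first two stages are approximate versions of two classical constructions of orthogonal arrays: development of a difference scheme, here of Paley type, and expansive replacement (Hedayat et al. 1999). Factors with one level contribute no rows and are ignored. We use three properties of the defect.

(i) Deleting a factor does not increase it. The rows of $X/\sqrt{|\Omega|}$ are unit vectors, and deleting a unit vector cannot decrease a Gram determinant.

(ii) Extending the factors arbitrarily to a set $\Omega'\supseteq\Omega$ increases it by at most $\ln(|\Omega'|/|\Omega|)$ times the number of rows. This holds because $XX^*$ increases in the positive semidefinite order.

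(iii) The number $\det(XX^*/|\Omega|)$ is the determinant of the covariance matrix of the rows $(p,c)$ under the uniform distribution on $\Omega$. This follows by taking the Schur complement of the all-ones row.

*Stage 1: equal numbers of levels.* Fix $s\ge2$. We claim that, as $N\to\infty$, there is a design on $N$ points whose factors all have $s$ levels, with at least $(1-o(1))N$ rows and defect $o(N)$.

Fix $d\geq1$, and let $\Omega_t=[\lfloor N/s^d\rfloor]\times\mathbb Z_s^t$ for $0\le t\le d$. For each $t<d$, choose a prime $\ell_t\equiv1\pmod s$ with $\ell_t\le|\Omega_t|$ and $\ell_t\sim|\Omega_t|$. This is possible by the prime number theorem for arithmetic progressions. Choose also a surjection $\pi_t:\Omega_t\to\mathbb F_{\ell_t}$. Let $\operatorname{ind}_t:\mathbb F_{\ell_t}\to\mathbb Z_s$ be a discrete logarithm reduced modulo $s$, with $\operatorname{ind}_t(0)=0$. For $t<d$ and $a\in\mathbb F_{\ell_t}$, define a factor on $\Omega_d$ by
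$$f_{t,a}(u,z_1,\dots,z_d)=\operatorname{ind}_t\bigl(\pi_t(u,z_1,\dots,z_t)-a\bigr)+z_{t+1}.$$

Let $\omega=e^{2\pi\mathrm i/s}$. Rows $\omega^{cf_{t,a}}$ with different pairs $(t,c)$ are orthogonal to each other and to the all-ones row, as is seen by summing over $z_{t+1}$ for the larger $t$. The normalized Gram matrix is therefore block diagonal.

Fix $(t,c)$, and write $\ell=\ell_t$ and $\psi=\omega^{c\operatorname{ind}_t}$. Since $\pi_t$ is onto, the corresponding block is at least $QQ^*/|\Omega_t|$ in the semidefinite order, where $Q$ is the circulant matrix $(\psi(y-a))_{a,y\in\mathbb F_\ell}$. The function $\psi$ is a nontrivial multiplicative character, except that $\psi(0)=1$. So one eigenvalue of $Q$ is 1, and each of the others is 1 plus a Gauss sum of modulus $\sqrt\ell$. The block thus has determinant at least
$$(\sqrt\ell-1)^{2(\ell-1)}\,|\Omega_t|^{-\ell}=e^{-o(N)}.$$

There are $d(s-1)$ blocks, so the defect is $o(N)$. The number of rows is
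$$1+(s-1)\sum_{t<d}\ell_t=(1-s^{-d}-o(1))N.$$
By (ii), adding the fewer than $s^d$ missing points costs $O(1)$. Letting $d$ tend to infinity sufficiently slowly proves the claim.

*Stage 2: mixed numbers of levels.* Fix $\delta>0$ and choose a prime $q$ with $q^2=(1+\delta+o(1))n$. Take $q+1$ pairwise non-proportional nonzero linear forms on $\mathbb F_q^2$. Under the uniform distribution they are uniform and pairwise independent.

Composing a form with a Stage 1 design on $q$ points supplies at least $(1-o(1))q$ rows $(p,c)$, with any one number of levels $s\le S$ that we choose. To obtain at least the prescribed number of factors for every $s$, we need at most $(1+o(1))n/q+S\le q+1$ forms.

Rows from different forms are uncorrelated, so by (iii) the defects add. Their total is at most $(q+1)\,o(q)=o(n)$. Delete the surplus factors using (i). This leaves a design with the prescribed numbers of levels on $q^2$ points, with defect $o(n)$.

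*Stage 3: saturation.* The matrix $X$ is now $n\times q^2$, and $\det XX^*\ge n^ne^{-o(n)}$. By the Cauchy–Binet formula, some $n$ columns have a determinant of squared modulus at least $n^ne^{-o(n)}/\binom{q^2}{n}$. The restriction to these points is a saturated design with defect at most
$$\ln\binom{q^2}{n}+o(n)\le\Bigl(\delta\ln\frac{e(1+\delta)}{\delta}+o(1)\Bigr)n .$$
Since $\delta>0$ was arbitrary, Lemma 5 follows. ∎

## References

Alon N, Vũ VH (1997) Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs. J Comb Theory Ser A 79:133–160

Borgwardt S, Crawford N, Kafer S, Lee J, Morrison A (2025) On circuit imbalance and 0/1 circuits for coloring and forest problems. arXiv:2512.05223

Bruhn H, Rautenbach D (2018) Maximal determinants of combinatorial matrices. Linear Algebra Appl 553:37–57

Cassels JWS (1959) An introduction to the geometry of numbers. Springer, Berlin

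Cheng CS (1980) Orthogonal arrays with variable numbers of symbols. Ann Stat 8:447–453

De Loera JA, Onn S (2006) All linear and integer programs are slim 3-way transportation programs. SIAM J Optim 17:806–821

Ekbatani F, Natura B, Végh LA (2021) Circuit imbalance measures and linear programming. arXiv:2108.03616

Fang SC, Qi L (2003) Manufacturing network flows: a generalized network flow model for manufacturing process modeling. Optim Methods Softw 18:143–165

Håstad J (1994) On the size of weights for threshold gates. SIAM J Discrete Math 7:484–492

Hedayat AS, Sloane NJA, Stufken J (1999) Orthogonal arrays: theory and applications. Springer, New York

Lin T, Ho N, Chen X, Cuturi M, Jordan MI (2020) Fixed-support Wasserstein barycenters: computational hardness and fast algorithm. arXiv:2002.04783

Nguyen HH, Wood MM (2022) Random integral matrices: universality of surjectivity and the cokernel. Invent Math 228:1–76

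Odlyzko AM (1988) On subspaces spanned by random selections of ±1 vectors. J Comb Theory Ser A 47:124–133

Scheinerman D (2019) Maximal determinants of sparse zero-one matrices. arXiv:1902.09644

Venkateshan P, Mathur K, Ballou RH (2008) An efficient generalized network-simplex-based algorithm for manufacturing network flows. J Comb Optim 15:315–341
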